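# Agnostic Active Learning of VC Classes with a Nearly Constant Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When active learning helps most, it needs only logarithmically many labels, so a logarithmic overhead can square its cost. Price and Zhou (2023) gave an agnostic algorithm whose overhead over the optimum is $O(\log|H|)$, for every class $H$ and every marginal distribution.

We bound the overhead by a function of the VC dimension $d$, with almost no dependence on $|H|$ or on the accuracy. Suppose some algorithm achieves error $O(\mathrm{opt})+\varepsilon$ on the given marginal with $m$ queries. Given a bound $\eta\ge \mathrm{opt}$, our polynomial-time algorithm achieves error $O(\eta+\varepsilon)$ with $\mathrm{poly}(d)\cdot\widetilde O(\log^*|H|)\cdot m$ queries. If we concede a logarithmic factor in noise tolerance, the overhead is just $\mathrm{poly}(d)$.

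## 1 Introduction

An active learner chooses which points to have labeled. In favorable cases, such as thresholds on a line, this lowers the cost of reaching error $\varepsilon$ from about $1/\varepsilon$ labels to about $\log(1/\varepsilon)$. The possible savings depend on both the hypothesis class and the distribution of the points. One would like a single efficient algorithm that attains the best rate for every such pair.

We study agnostic binary classification. The input is a class $H\subseteq\{0,1\}^X$ on a finite domain, a bound $d\ge1$ on its VC dimension, and a marginal $D$ with full support. Querying $x$ returns a fresh label with unknown mean $y(x)\in[0,1]$. Write
$$\|f-g\|=\mathbb E_{x\sim D}|f(x)-g(x)|,\qquad \operatorname{err}(h)=\|h-y\|.$$
We are promised that some $h^*\in H$ has error at most $\eta$.

Most work on this problem, starting with Balcan et al. (2006) and Hanneke (2007), uses disagreement-based methods. On a given instance these can be exponentially worse than the optimum. A second line of work compares directly with the optimum. Dasgupta (2004) proved that greedy splitting is $O(\log|H|)$-competitive without noise. Price and Zhou (2023) obtained the ratio $O(\log N)$ with adversarial noise, where $N$ is the size of an $\eta$-cover of $H$.

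For a fixed VC class, $\log N$ typically has order $\log(1/\eta)$. These guarantees therefore do not distinguish a rate of $\log(1/\eta)$ from a rate of $\log^2(1/\eta)$. Can the competitive ratio be governed by the VC dimension instead?

**Our Results.** We show that it can, up to an iterated logarithm. An algorithm *solves* $(\eta,\varepsilon,\delta)$ with $m$ queries if the following holds for every $y$ that keeps the promise. With probability $1-\delta$, it makes at most $m$ queries and returns $\hat h\in H$ with $\operatorname{err}(\hat h)\le\eta+\varepsilon$. Let $m^*(\eta,\varepsilon)$ be the least such $m$ for $\delta=1/100$, over all algorithms tailored to $(H,D)$, efficient or not.

Logarithms are base 2 and $\delta\le1/2$. Let $N$ be the size of the smallest $\eta$-cover of $H$, increased to 16 if it is smaller. Put
$$\Gamma=d\cdot\min\{d,\ \log\log N\}^2\ \le\ d^3 .$$

**Theorem 1.1 (Competitive Bound).** *For every constant $\alpha\ge1$ there is a constant $c$ with the following property. Let $\eta>0$ and $m\ge1$, and suppose that*
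$$m\ \ge\ m^*(\eta',\alpha\eta')\qquad\text{for all }\eta'\in[\eta,\ c\,\eta\log N].\tag{1}$$
*Then Algorithm 1 solves $(\eta,c\eta,\delta)$ in polynomial time with*
$$O\!\left(m\cdot\Gamma^2\cdot\log^*N\cdot\log\frac{\log^*N}{\delta}\right)$$
*queries.*

Condition (1) holds if some $m$-query algorithm has the usual guarantee $\operatorname{err}(\hat h)\le\alpha\min_h\operatorname{err}(h)+\varepsilon$, with $\varepsilon\le\eta$. It also holds with $m=\max\{1,m^*(\eta,\alpha\eta)\}$ if the cost of reaching error $O(\eta')$ does not increase with $\eta'$. For fixed $d$ and $\delta$, the overhead then falls from $\log(1/\eta)$ to $\widetilde O(\log^*(1/\eta))$.

Two differences from Price and Zhou should be noted. They compare with the optimum at a single noise level, whereas (1) ranges over a window of logarithmic width. Our dependence on $d$ is also worse, so their bound remains better when $d$ is large compared with $\log(1/\eta)$. Their NP-hardness result concerns $\delta=O(1/|H|)$ and is consistent with our $\log(1/\delta)$ factor.

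**Extension.** When the noise is a logarithmic factor below the target error, the iterated logarithm disappears.

**Theorem 1.2 (Constant Ratio).** *There are absolute constants $c_1,c_2$ such that, whenever $\varepsilon\ge c_1\eta\log N$, a polynomial-time algorithm solves $(\eta,\varepsilon,\delta)$ with*
$$O\!\left(\Gamma^2\cdot\big(1+m^*(c_2\eta\log N,\ \varepsilon/6)\big)\cdot\log\frac1\delta\right)$$
*queries. For $\eta=0$, the factor $\Gamma^2$ improves to $\Gamma$.*

### 1.1 Related Work

Hanneke and Yang (2015) and Hanneke (2025) study label complexity in the worst case over marginals. Bounds for a given marginal include the splitting index of Dasgupta (2005) and the results of Zhang and Chaudhuri (2014) and Katz-Samuels et al. (2021). Zhou et al. (2025) extend competitive analysis to logistic regression, with polynomial overhead. The general upper and lower bounds of Chen and Rakhlin (2025) differ by the logarithm of the class size.

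The noiseless problem is a form of decision tree optimization. The published ratios there are logarithmic (Hegedüs, 1995; Kosaraju et al., 1999; Szyfelbein, 2026), including for geometric instances (Arkin et al., 1993). Li et al. (2020) save a doubly logarithmic factor under the uniform prior. For set cover, Brönnimann and Goodrich (1995) showed that bounded VC dimension improves on the greedy ratio.

Several of our ingredients have earlier sources.

- Weighted counts of shattered sets, and the way a label splits them, come from Hanneke (2012) and Goel et al. (2023). We combine these counts into a potential that stays controlled while the weights grow adaptively.
- Our linear program is a three-input variant of the classical adversary bound (Aaronson, 2006; Laplante and Magniez, 2008).
- The adversary that moves labels toward the posterior majority is that of Price and Zhou. We apply it along an entire run with a single noise budget.
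- Converting noise tolerance into spread-out queries goes back to Katz and Trevisan (2000).
- Choosing a sampling region by linear programming follows Zhang and Chaudhuri (2014).

**Greedy splitting.** A better analysis of the greedy rule would not give our results, even without noise.

**Example 1.3.** Hypotheses are pairs $(u,j)\in[k]^s\times[2k]$. For each prefix there is a point testing whether $u$ begins with it. For each pair $(v,j')$ there is a point testing whether $j=j'$ and $u\le v$ lexicographically. Both families of tests are laminar, so $d\le2$.

Finding $j$ and then searching for $u$ takes $O(k+s\log k)$ queries. Until $u$ is known, however, some prefix test splits off at least a $1/k$ fraction of the hypotheses, while the other tests split off at most $1/(2k)$. Greedy therefore finds $u$ symbol by symbol, using $\Omega(ks)$ queries on most targets. With $s=\lfloor k/\log k\rfloor$, its ratio is $\Omega(\log|H|/\log\log|H|)$.

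**Future Work.** We do not know whether the window in (1) can be replaced by one noise level, or whether the $\log^*N$ factor can be removed. It is also open whether the dependence on $d$ can be made linear.

## 2 Algorithm Overview

Most of the analysis is Bayesian. Fix $F\subseteq H$ with $|F|\le N$, and draw a target $h$ from a prior $\pi$ on $F$. A *process* is a finite adaptive sequence of steps that reveal noiseless labels of $h$ and randomness independent of $h$.

Let $\mathcal F_t$ be the history at time $t$, let $V_t\subseteq F$ be the set of consistent hypotheses, and let $\lambda_t=\pi(\cdot\mid V_t)$ be the posterior. The uncertainty at $x$ is
$$r_t(x)=\min_{b\in\{0,1\}}\ \Pr_{g\sim\lambda_t}[g(x)=b].$$

**Realizable setting.** The usual analysis of greedy pays the whole optimal cost for each halving of $V_t$. We want to pay for each query of the optimal algorithm only once.

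To do so, we keep a nondecreasing vector $\nu_t\in\mathbb R_{\ge0}^X$, determined by $\mathcal F_t$, that records the queries the optimal algorithm has probably made. Write $|\nu|=\sum_x\nu(x)$. If $\sum_x\nu_t(x)r_t(x)$ is small, we can already predict the answers to those queries. The next lemma says that keeping this sum small costs $O(\Gamma)$ queries per unit of weight, however the weight arrives.

**Lemma 2.1 (Amortization).** *There are priorities $\tau_t(x)>0$, computable from $(V_t,\nu_t)$ in randomized polynomial time, with the following property. Fix $\gamma>0$. Call a query **charged** if it maximizes $r_t(x)\tau_t(x)$ over some set $S_t$ with $\sum_{x\in S_t}\nu_t(x)r_t(x)>\gamma$. In any process, the expected number of charged queries is*
$$O\big(\Gamma\,(1+\mathbb E|\nu_{\mathrm{end}}|)/\gamma\big).$$

We do not know the optimal algorithm, but a linear program can stand in for it. Given a radius $\sigma$, say that an output *fails* if it is farther than $\sigma$ from $h$.

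**Lemma 2.2 (Rounding).** *Let $U\subseteq X$. Suppose some algorithm queries only $U$, makes $q$ queries in expectation, and fails with probability at most $1/8$ for $h\sim\pi$. Then we can construct, in polynomial time and with probability $0.999$, a decision tree on $U$ with expected depth $O(\Gamma(1+q))$ and failure probability at most $0.135$.*

**Handling noise: a first reduction.** An adversary can corrupt exactly the points that such a tree queries. We prevent this by restricting the tree to a random *pool of density $n$*. The pool contains each $x$ independently with probability
$$\xi(x)=\min\{1,\ nD(x)\}.$$
If $n\eta$ is small, the whole pool is probably free of noise.

The pool must still be large enough to learn from. Call $F$ *$(n,\sigma,q)$-learnable* if, for every prior on $F$, some algorithm queries only the pool, makes at most $q$ noiseless queries in expectation, and fails with probability at most $1/80$. Both averages include the choice of pool.

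**Lemma 2.3 (From Noise Tolerance to Small Pools).** *Let $\eta'>0$ and $m\ge\max\{1,m^*(\eta',\varepsilon')\}$. Suppose that one of the following holds.*

1. *$n\eta'\ge1000\log|F|$.*
2. *$F$ lies in a ball of radius $R$, and for some $\theta\in(0,1/2]$ the number $p=1+\log|F|/\log(1/\theta)$ satisfies $n\eta'\ge2000\,dp$ and $pnR\le\theta^2m$.*

*Then $F$ is $(n,\ 2\eta'+\varepsilon',\ O(\Gamma m))$-learnable.*

This lemma only asserts that an algorithm exists. Lemma 2.2 makes it efficient, and multiplicative weights removes the prior.

**Lemma 2.4 (Shrinking).** *Suppose $h^\circ\in F$ has error at most $\eta_0$, and $F$ is $(n,\sigma,q)$-learnable for $n=1/(100\eta_0)$. When $\eta_0=0$, the pool is $X$. There is a polynomial-time procedure $\mathrm{Shrink}(F,\eta_0,\sigma)$ which, with probability $1-\delta$, makes $O(\Gamma(1+q)\log\frac1\delta)$ queries and returns $g\in H$ with $\|g-h^\circ\|\le3\sigma$.*

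Together with the first case of Lemma 2.3, this proves Theorem 1.2.

**Handling noise: the remaining logarithm.** So far we can locate $h^*$ to within $O(\eta\log N)$. We next repeat the argument inside the resulting ball. The benchmark (1) limits how many well-separated hypotheses that ball can contain. From now on, $\kappa=8+4\alpha$ and implicit constants may depend on $\alpha$.

**Lemma 2.5 (Local Structure).** *Let $R>0$ and $m\ge\max\{1,m^*(R/\kappa,\alpha R/\kappa)\}$.*

1. *Every ball of radius $R$ in $H$ is covered by $(2m)^{O(d)}$ balls of radius $R/2$.*
2. *Suppose $\eta\le R/(32\kappa)$ and $\|g-h^*\|\le R$. A polynomial-time procedure $\mathrm{Halve}(g,R)$ makes $O(m(d+\log\frac1\delta))$ queries and, with probability $1-\delta$, returns $\hat h\in H$ with $\|\hat h-h^*\|\le R/2$.*

The first part bounds $\log|F|$, but the bound contains a factor $\log m$. The second case of Lemma 2.3 cancels this factor. As a result, one call to Shrink takes the radius from $O(u\eta)$ to $O(d^2\log^2u\cdot\eta)$. After $O(\log^*N)$ calls the radius is $\mathrm{poly}(d)\,\eta$, and $O(\log 2d)$ calls to Halve finish.

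In Algorithm 1, $B$ is a sufficiently large constant depending on $\alpha$.

> **Algorithm 1: Agnostic active learning of a VC class**
>
> **Stage 1: Shrink the radius**
>
> 1. Set $\rho=64\kappa\eta$. Compute a maximal $H'\subseteq H$ with pairwise distances greater than $\rho$.
> 2. Set $u\leftarrow B\log\max\{16,|H'|\}$ and $g\leftarrow\mathrm{Shrink}(H',2\rho,u\rho/3)$.
> 3. While $u>(Bd^2)^3$:
>    - set $F\leftarrow\{h\in H':\|h-g\|\le u\rho\}$;
>    - set $u\leftarrow Bd^2\log^2u$;
>    - set $g\leftarrow\mathrm{Shrink}(F,2\rho,u\rho/3)$.
>
> **Stage 2: Halve the radius**
>
> 4. Set $R\leftarrow(u+1)\rho$.
> 5. While $R\ge\rho$, set $g\leftarrow\mathrm{Halve}(g,R)$ and $R\leftarrow R/2$.
> 6. Return $g$.
>
> Each stage divides failure probability $\delta/2$ equally among its calls.

**Remark 1.** The algorithm does not need to know $m$. Shrink finds its budget by simulation, and Halve reads its budget from a linear program.

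**Remark 2.** Polynomial time means polynomial in the size of the explicit input, in $m$, and in $\log(1/\delta)$. The exponent does not depend on $d$.

## 3 Proof of Lemma 2.3

Take an algorithm witnessing $m^*(\eta',\varepsilon')\le m$. On Boolean labelings it is a random decision tree $T$ of depth at most $m$. Let $x_v$ be the point queried at an internal node $v$. We simulate this algorithm on an artificial labeling $\tilde y$, which is close to $h$ and independent of $T$.

**The process.** All points are initially *open*. To *settle* a set $A$ of open points, we do three things:

- reveal which points of $A$ are in the pool;
- query those points;
- for every $x\in A$, set $\tilde y(x)$ to the majority label under the updated posterior.

Queried points thus receive their true labels. At the end, define $\tilde y(x)=h(x)$ at points that are still open. The pool membership of an open point is independent of $h$ and of the history.

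For settled $x$, let $f_t(x)=\tilde y(x)$ and $s_t(x)=0$. For open $x$, let $f_t(x)$ be the majority label and let $s_t(x)=r_t(x)$.

An internal node $v$ is *safe* at time $t$ if $f_t$ leads to $v$ and $\sum_w s_t(x_w)\le1/4$, where $w$ ranges over the strict ancestors of $v$. Define
$$\nu_t(x)=\mathbb E_T\,\#\{v:\ x_v=x,\ v\text{ was safe at some time}\le t\}.$$

Let $\gamma=1/4000$. At each time, perform the first action that applies.

1. In the second case of the lemma only: if $t=0$, or if $\pi(V_t)$ is less than $\theta$ times its value when the previous sweep began, perform a *sweep*. This settles all open points with $r_t(x)\ge\theta^2$.
2. If $\sum_x\nu_t(x)s_t(x)>\gamma$, settle the open point maximizing $r_t(x)\tau_t(x)$.
3. Draw $T$, output $T(f_t)$, and stop.

Action 2 occurs at most $|X|$ times. Since $\pi(V_t)\ge\pi(h)$, there are at most $1+\log(1/\pi(h))/\log(1/\theta)$ sweeps. The expected number of sweeps is therefore at most $p$.

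**Bounding the queries.** For every $x$,
$$\Pr[\tilde y(x)\ne f_t(x)\mid\mathcal F_t]\le2s_t(x).\tag{2}$$
This is clear for settled points. For an open point, $f_t(x)\ne h(x)$ with probability $r_t(x)$. If the point is settled later, the majority label at that time is at least as likely to be correct as $f_t(x)$. So $\tilde y(x)\ne h(x)$ with probability at most $r_t(x)$, which gives (2).

Fix a tree and a node $v$. When $v$ first becomes safe, (2) shows that $\tilde y$ reaches $v$ with conditional probability at least $1/2$. Hence
$$\Pr[v\text{ is ever safe}]\le2\Pr[\tilde y\text{ reaches }v].$$
Summing over nodes and averaging over trees gives $\mathbb E|\nu_{\mathrm{end}}|\le2m$. All queries in action 2 are charged, so Lemma 2.1 bounds their expected number by $O(\Gamma m)$.

For the sweeps, let $g$ be the center of the ball containing $F$. Then
$$\sum_xD(x)r_t(x)\le\mathbb E_{h\sim\lambda_t}\|h-g\|\le R.$$
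A swept set therefore has mass at most $R/\theta^2$. All sweeps together make at most $pnR/\theta^2\le m$ queries in expectation.

**Bounding the corruption.** We use the inequality
$$D(x)(1-\xi(x))\le\xi(x)/n.\tag{3}$$
Action 2 at $x$ adds $D(x)(1-\xi(x))r_t(x)$ to $\|\tilde y-h\|$ in expectation. By (3), these actions contribute at most $\frac1n\mathbb E\sum r_t(x)$ in total, where the sum is over the queries actually made in action 2.

The answer to such a query has conditional entropy at least $r_t(x)\log(1/r_t(x))$. By the chain rule, these entropies sum to at most $\log|F|$ in expectation.

In the first case, $r_t(x)\le1/2$, so $\mathbb E\|\tilde y-h\|\le\log|F|/n$.

In the second case, an open point had uncertainty below $\theta^2$ when the last sweep began. Since then, $\pi(V_t)$ has kept at least a $\theta$ fraction of its value, so $r_t(x)\le\theta$. Action 2 thus contributes at most $p/n$.

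Now consider a sweep of $A$, conditional on the history. Let $S$ be the part of $A$ in the pool. Let $e(x,S)$ be the Bayes error of predicting $h(x)$ from the labels on $S\setminus\{x\}$. It does not depend on whether $x\in S$. By (3), the sweep contributes
$$\sum_{x\in A}D(x)(1-\xi(x))\,\mathbb E\,e(x,S)\ \le\ \frac1n\,\mathbb E\sum_{x\in S}e(x,S).$$

Form the graph on the patterns of $V_t$ on $S$, joining two patterns if they differ at exactly one point. The sum $\sum_{x\in S}e(x,S)$ is the sum, over edges, of the smaller of the two endpoint probabilities. This graph has an orientation with all out-degrees at most $d$ (Haussler et al., 1994), so the sum is at most $d$. All sweeps together contribute at most $dp/n$.

In both cases, $\mathbb E\|\tilde y-h\|\le\eta'/1000$. By Markov's inequality, $\|\tilde y-h\|\le\eta'$ except with probability $1/1000$.

**Correctness.** Let $t$ be the final time. For a tree $T$, let $s_T$ be the sum of $s_t(x_v)$ along the path of $f_t$. The safe nodes on that path contribute at least $\min\{s_T,1/4\}$ to this sum. Therefore
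$$\mathbb E_T\min\{s_T,1/4\}\le\sum_x\nu_t(x)s_t(x)\le\gamma.$$
By (2),
$$\Pr[T(f_t)\ne T(\tilde y)\mid\mathcal F_t]\le\mathbb E_T\min\{2s_T,1\}\le4\gamma.$$

The construction of $\tilde y$ uses only the distribution of $T$, so the final draw of $T$ is independent of $(h,\tilde y)$. If $\|\tilde y-h\|\le\eta'$, then $\tilde y$ is a legal input for the algorithm. With probability $99/100$, its output $T(\tilde y)$ is then within $\eta'+\varepsilon'$ of $\tilde y$, and hence within $2\eta'+\varepsilon'$ of $h$. The total failure probability is at most $\frac1{100}+\frac1{1000}+4\gamma<\frac1{80}$. $\square$

## 4 Conclusion

For a fixed VC class, the logarithmic overhead of competitive agnostic active learning can be reduced to an iterated logarithm, against benchmarks that handle a logarithmic window of noise levels. At lower noise it can be reduced to a constant. Both results come from paying for the queries of the optimal algorithm once over the whole run.

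## A Query Complexity Upper Bound

This appendix proves the remaining lemmas and then the two theorems.

### A.1 Notation

Fix a nonempty $V\subseteq F$ and weights $\nu$. Write $\nu^S=\prod_{x\in S}\nu(x)$, and define
$$Z_j=\sum_{\substack{|S|=j\\ V\text{ shatters }S}}\nu^S,\qquad
Z_j^x=\sum_{\substack{|S|=j,\ x\notin S\\ V\text{ shatters }S\cup\{x\}}}\nu^S .$$
Then $Z_0=1$ and $Z_j=0$ for $j>d$. Directly from the definitions,
$$Z_j^x=\frac{\partial Z_{j+1}}{\partial\nu(x)}\le Z_j,\qquad \sum_x\nu(x)Z_j^x=(j+1)Z_{j+1}.\tag{4}$$

Suppose $x$ splits $V$ into nonempty parts $V^0$ and $V^1$. A set shattered by either part omits $x$. If both parts shatter it, then $V$ shatters its union with $\{x\}$. Thus
$$Z_j(V^0)+Z_j(V^1)\le Z_j+Z_j^x.\tag{5}$$

For $K>0$, put
$$P_K=\sum_jK^{2j}Z_j^2,\qquad
a_K(x)=\frac{\sum_jK^{2j}Z_jZ_j^x}{P_K},\qquad
b_K=\frac{\sum_jK^{2j+1}Z_jZ_{j+1}}{P_K}.$$
Since $Z_j\le|\nu|^j/j!$, we have $1\le P_K\le e^{2K|\nu|}$.

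Let $M$ be the least power of two that is at least $\max\{1,|\nu|\}$. Set
$$J=\lceil\log\log\max\{16,|F|\}\rceil,\qquad K_i=2^i/M,\qquad L=\min\{4d,\ J+1\}.$$
Note that $dL^2=O(\Gamma)$. The potential is
$$\Phi=\sum_{i=0}^J\frac{\ln P_{K_i}}{K_i}+\frac{\ln|V|}{K_J}.$$
It is nonnegative, and it cannot increase when $V$ shrinks.

To define the priorities, estimate each $a_{K_i}(x)$ to within $1/6$. Let $i(x)$ be the least $i\le J$ whose estimate is at most $1/2$, or $J+1$ if there is none. Set
$$\tau(x)=1/K_{i(x)}.$$
The analysis holds for any estimates of this accuracy. Section 3 needs only existence and uses exact values.

The estimates take polynomial time. If $\nu=0$, they can be computed directly. Otherwise, $K^jZ_j$ equals $(K|\nu|)^j/j!$ times the probability that $j$ independent draws from $\nu/|\nu|$ are distinct and shattered. There is a corresponding formula for $K^jZ_j^x$. For $K\le K_J$, the prefactor is at most $e^{2^J}=\mathrm{poly}(|F|)$. Only $j\le\log|F|$ contributes, and $P_K\ge1$. Polynomially many samples therefore give the required accuracy, with any inverse-polynomial failure probability.

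### A.2 Changes in the Potential

The squares in $P_K$ ensure that only $O(d)$ scales matter at any time.

**Claim A.1.** *For all $V$, $\nu$ and $M>0$, we have $\sum_{i=0}^Jb_{K_i}\le L$.*

*Proof.* By Cauchy–Schwarz, $b_K\le1$, which gives the bound $J+1$.

Next fix $j<d$ with $Z_{j+1}>0$, and let $t=KZ_{j+1}/Z_j$. The $j$-th term of $b_K$ is at most $t/(1+t^2)\le\min\{t,1/t\}$. Successive scales double $t$, so this term sums to at most 4 over all scales. Summing over $j$ gives $4d$. $\square$

**Claim A.2.** $\sum_x\nu(x)/\tau(x)\le7dL$.

*Proof.* If $i(x)\ge1$, then $a_{K_{i(x)-1}}(x)\ge1/3$. So for every $x$,
$$1/\tau(x)\le K_0+6\sum_{i=0}^JK_i\,a_{K_i}(x).$$
By (4), $K\sum_x\nu(x)a_K(x)\le d\,b_K$. Since $K_0|\nu|\le1$, Claim A.1 bounds the sum by $1+6dL$. $\square$

**Claim A.3.** *Querying $x$ decreases $\Phi$ by at least $r(x)\tau(x)/3$ in expectation.*

*Proof.* We may assume $r(x)>0$. Let $\Delta_b\ge0$ be the decrease when the answer is $b$. The expected decrease is at least $r(x)(\Delta_0+\Delta_1)$, so it suffices to show $\Delta_0+\Delta_1\ge\tau(x)/3$.

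Suppose $i(x)\le J$, and let $K=K_{i(x)}$. Then $a_K(x)\le2/3$. By (5) and $Z_j(V^b)\le Z_j$,
$$P_K(V^0)+P_K(V^1)\le(1+a_K(x))P_K.$$
Using $\ln(1/t)\ge1-t$,
$$\sum_b\ln\frac{P_K}{P_K(V^b)}\ge1-a_K(x)\ge\frac13 .$$
Dividing by $K$ gives the bound.

If $i(x)=J+1$, we use the last term of $\Phi$. Since $|V^0||V^1|\le|V|^2/4$, it gives $\Delta_0+\Delta_1\ge(\ln4)/K_J\ge\tau(x)$. $\square$

**Claim A.4.** *In any process, the initial value of $\Phi$ plus all its increases is at most $3+(6+2L)|\nu_{\mathrm{end}}|$.*

*Proof.* Start from $\nu=0$ and $M=1$, where $\Phi\le1$. Carry out each increase of $\nu$ in two parts. First double $M$ as often as needed, and then raise $\nu$ with $M$ fixed.

Doubling $M$ removes one nonnegative term of $\Phi$. It adds the term $2M\ln P_{1/(2M)}\le2|\nu|\le2M$. It also raises the last term by $M2^{-J}\ln|V|\le M$. The initial value and all doublings therefore total at most $3M_{\mathrm{end}}\le3+6|\nu_{\mathrm{end}}|$.

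With $M$ fixed, (4) and Claim A.1 give
$$\frac{\partial\Phi}{\partial\nu(x)}\le2\sum_{i=0}^Jb_{K_i}\le2L.$$
Raising the weights thus adds at most $2L|\nu_{\mathrm{end}}|$. $\square$

*Proof of Lemma 2.1.* For a charged query at $x_t$, Claim A.2 gives
$$\gamma<\sum_{x\in S_t}\frac{\nu_t(x)}{\tau_t(x)}\,r_t(x)\tau_t(x)\le7dL\cdot r_t(x_t)\tau_t(x_t).$$
By Claim A.3, this query decreases $\Phi$ by at least $\gamma/(21dL)$ in conditional expectation. Other queries do not increase $\Phi$. Since $\Phi\ge0$, Claim A.4 bounds the expected number of charged queries by
$$\frac{21dL}{\gamma}\Big(3+(6+2L)\,\mathbb E|\nu_{\mathrm{end}}|\Big).\qquad\square$$

### A.3 Rounding the Linear Program

*Proof of Lemma 2.2.* For each $h\in F$, introduce variables $z_h(x)\ge0$ for $x\in U$, and a probability vector $o_h$ on $H$. Let $e_h$ be the mass that $o_h$ places farther than $\sigma$ from $h$.

Minimize $\mathbb E_{h\sim\pi}\sum_xz_h(x)$ subject to $\mathbb E_{h\sim\pi}e_h\le1/8$ and
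$$\sum_{x\in U\text{ splitting }\{h_1,h_2,h_3\}}\ \min_iz_{h_i}(x)\ +\ \sum_{g\in H}\min_io_{h_i}(g)\ \ge\ 1\tag{6}$$
for all $h_1,h_2,h_3\in F$. With auxiliary variables for the minima, this is a linear program of polynomial size.

Its value is at most $q$. To see this, let $z_h(x)$ be the probability that the assumed algorithm queries $x$ on target $h$, and let $o_h$ be its output distribution. For fixed coins, three targets either share a query that splits them or produce the same output. Averaging over the coins gives (6).

Take an optimal solution, and set $z_h=0$ outside $U$. Define
$$\mu_t(x)=\mathbb E_{h,h'\sim\lambda_t}\min\{z_h(x),z_{h'}(x)\},\qquad \nu_t(x)=\max_{s\le t}\mu_s(x).$$
Let $\gamma=1/300$. While $\sum_x\nu_t(x)r_t(x)>\gamma$, query the point of $U$ maximizing $r_t(x)\tau_t(x)$. Then output the hypothesis with the least posterior failure probability.

Every query splits $V_t$. The resulting tree has at most $|F|$ leaves and can be built in polynomial time. With probability $0.999$, all priority estimates in it are accurate. Fix such a tree.

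For the depth, note that $\mu_t(x)\le\big(\mathbb E_{h\sim\lambda_t}\sqrt{z_h(x)}\big)^2$. The expression in parentheses is a martingale in $t$. Doob's $L^2$ inequality gives
$$\mathbb E\,\nu_{\mathrm{end}}(x)\le4\,\mathbb E_{h\sim\pi}z_h(x).$$
Hence $\mathbb E|\nu_{\mathrm{end}}|\le4q$, and Lemma 2.1 gives expected depth $O(\Gamma(1+q))$.

For the failure probability, draw $h_1,h_2,h_3$ independently from the posterior at a leaf. If $x$ splits them, one of them has the minority label at $x$. The first sum in (6) therefore has expectation at most $3\sum_xr_t(x)\mu_t(x)\le3\gamma$.

By (6), the expected total variation distance between $o_{h_1}$ and $o_{h_2}$ is then at most $3\gamma$. So an output drawn from $o_{h_2}$ fails on $h_1$ with probability at most $\mathbb E_{h\sim\lambda_t}e_h+3\gamma$. This output is independent of $h_1$, so the best fixed output does at least as well. Averaging over leaves gives failure probability at most $1/8+3\gamma=0.135$. $\square$

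### A.4 From Priors to the Worst Case

*Proof of Lemma 2.4.* Given a prior $\pi$ and a depth limit $Q$, draw a fresh pool $U$. Build the tree of Lemma 2.2 and cut it at depth $Q$. Use an arbitrary output where the tree is cut or the program is infeasible.

We first bound the expected failure probability of this tree on noiseless labels. By Markov's inequality, with probability at least $9/10$ over $U$, the assumed pool algorithm has conditional failure probability at most $1/8$. Lemma 2.2 applies to these pools.

The pool algorithm makes at most $q$ queries on average over $U$. Hence, for a large constant $C$, cutting at any depth
$$Q\ge Q^*:=\min\{C\Gamma(1+q),\ |X|\}$$
adds at most $0.01$ to the failure probability. The total is at most $0.1+0.001+0.135+0.01<1/4$.

For a fixed $Q$, repeat this construction $k=O(\log(|F||X|/\delta))$ times. Choose the priors by Hedge (Freund and Schapire, 1997), rewarding the hypotheses on which the last tree failed. Let $\ell_s(h)\in\{0,1\}$ indicate that tree $s$ fails on $h$. Hedge guarantees
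$$\max_{h\in F}\frac1k\sum_s\ell_s(h)\le\frac1k\sum_s\mathbb E_{h\sim\pi_s}\ell_s(h)+O\!\left(\sqrt{\frac{\log|F|}{k}}\right).$$
If $Q\ge Q^*$, Azuma's inequality makes the right side at most $0.3$ with probability $1-\delta/3$.

Try $Q=1,2,4,\dots$, up to $2|X|$. Keep the first list of trees for which the left side is at most $0.3$. This test needs no labels. With probability $1-\delta/3$, it selects a list with $Q\le2Q^*$.

Now consider the actual noisy labels. A tree never repeats a query. A tree on $U$ therefore sees a label different from that of $h^\circ$ with probability at most
$$\beta(U)=\min\Big\{1,\ \sum_{x\in U}|y(x)-h^\circ(x)|\Big\}.$$
We have $\mathbb E\beta(U)\le1/100$, and the pools are independent. By Hoeffding's inequality and a union bound over $Q$, with probability $1-\delta/3$ every list has average $\beta$ at most $0.05$.

On these events, running a uniformly random tree from the selected list gives an output within $\sigma$ of $h^\circ$ with probability at least $0.65$. Make $O(\log(1/\delta))$ independent runs. With probability $1-\delta/3$, more than half of the outputs are within $\sigma$ of $h^\circ$. Return an output that is within $2\sigma$ of more than half of the outputs. One exists, and any such output is within $3\sigma$ of $h^\circ$. $\square$

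### A.5 Bounding and Selecting the Candidates

We use two published results about classes of VC dimension at most $d$.

**Fact A.5** (Haussler, 1995). *Under any distribution, and for any $\beta\in(0,1]$, the class has a $\beta$-cover of size at most $e(d+1)(2e/\beta)^d$.*

**Fact A.6** (Asilis et al., 2025, Theorem 1.1). *There is a learner, efficient given empirical risk minimization, with the following guarantee. From $k$ independent labeled examples it returns, with probability $1-\delta$, a classifier with error at most*
$$2.1\,\mathrm{opt}+O\big(\sqrt{\mathrm{opt}\cdot\zeta}+\zeta\big)\ \le\ 3\,\mathrm{opt}+O(\zeta),\qquad \zeta=\frac{d+\ln(1/\delta)}k .$$

Empirical risk minimization takes polynomial time because $H$ is given explicitly.

For $w:X\to[0,1]$, write $\|f-g\|_w=\sum_xw(x)D(x)|f(x)-g(x)|$. A set in the subscript stands for its indicator. Take $R$ and $m$ as in Lemma 2.5, and put $\eta'=R/\kappa$.

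**Claim A.7.** *For every $f:X\to[0,1]$ there is a set $A$ with $D(A)\le4mR$ such that*
$$\{g\in H:\ \|g-f\|\le R,\ \|g-f\|_A\le\eta'\}$$
*has diameter at most $R/2$.*

*Proof.* Run the benchmark algorithm on labels with means $f$, stopping it after $m$ queries. Let $z(x)$ be its expected number of queries to $x$. Set $A=\{x:z(x)>D(x)/(4R)\}$, so that $D(A)\le4mR$.

Let $g$ belong to the displayed set. Let $y_g$ equal $f$ on $A$ and $g$ elsewhere. Then $\|g-y_g\|\le\eta'$, so $y_g$ is a legal input. The runs on $f$ and $y_g$ can be coupled to differ with probability at most
$$\sum_{x\notin A}z(x)|f(x)-g(x)|\le1/4.$$
With probability at least $0.74$, the output on $f$ is therefore within $(2+\alpha)\eta'=R/4$ of $g$. For any two choices of $g$, these events intersect. $\square$

*Proof of Lemma 2.5, part 1.* For $s\le R$, let $Q(s)$ be the largest size of a subset of $H$ that has pairwise distances above $R/2$ and lies within distance $s$ of some function $f$. Put $Q(s)=0$ for $s<0$.

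Fix such a subset and take $A$ from Claim A.7. All but at most one of its members satisfy $\|g-f\|_A>\eta'$. By Fact A.5, $H$ has a cover of size $(C\kappa m)^d$ at radius $\eta'/2$ under $\|\cdot\|_A$, for an absolute constant $C$.

Consider the members with $\|g-f\|_A>\eta'$ that are assigned to one center $g_0$ of this cover. They lie within $s-\eta'/2$ of the function equal to $g_0$ on $A$ and $f$ elsewhere. Hence
$$Q(s)\le1+(C\kappa m)^d\,Q(s-\eta'/2).$$
The recursion has depth $O(\kappa)$, so $Q(R)\le(2m)^{O(d)}$. A maximal $R/2$-separated subset of the ball gives the required cover. $\square$

*Proof of Lemma 2.5, part 2.* Start with $f=g$. We maintain $\|f-h^*\|\le R$ while repeating the following round.

Find $\hat h\in H$ and $w:X\to[0,1]$ minimizing $W=\sum_xw(x)D(x)$, subject to
$$\|h-f\|_w\ge\eta'\quad\text{for all }h\in H\text{ with }\|h-f\|\le R\text{ and }\|h-\hat h\|>R/2.\tag{7}$$
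This is one linear program for each $\hat h$. Claim A.7 shows that $W\le4mR$. If $W=0$, then (7) forces $\|h^*-\hat h\|\le R/2$, and we return $\hat h$.

Otherwise, query $O\big(\lceil W/\eta'\rceil(d+\log(\kappa/\delta))\big)$ points drawn from $wD/W$, and apply Fact A.6. With probability $1-\delta/(5\kappa)$, this gives a classifier $\varphi$ with $\|\varphi-y\|_w\le3\eta+\eta'/8$. Since $\eta\le\eta'/32$,
$$\|\varphi-h^*\|_w\le4\eta+\eta'/8\le\eta'/4.$$

If $\|\varphi-f\|_w<3\eta'/4$, return $\hat h$. In this case $\|h^*-f\|_w<\eta'$, so (7) gives $\|h^*-\hat h\|\le R/2$.

If not, then $\|h^*-f\|_w\ge\eta'/2$. Replace $f$ by $(1-w)f+w\varphi$. Because $h^*$ is Boolean, the distance $\|f-h^*\|$ changes by
$$\|\varphi-h^*\|_w-\|f-h^*\|_w\le-\eta'/4.$$

With probability $1-\delta$, the procedure therefore succeeds within $4\kappa+1$ rounds, and we stop it there in any case. Each round uses $O(m(d+\log(1/\delta)))$ queries. $\square$

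### A.6 Putting the Pieces Together

*Proof of Theorem 1.2.* Let $F$ be a maximal subset of $H$ with pairwise distances above $2\eta$. Then $|F|\le N$, and some $h^\circ\in F$ has error at most $3\eta$. Run $\mathrm{Shrink}(F,3\eta,\varepsilon/4)$.

Take $c_2=3\cdot10^5$ and $c_1=24c_2$. Put $\eta'=c_2\eta\log N$ and $m=1+m^*(\eta',\varepsilon/6)$.

If $\eta>0$, the pool density is $n=1/(300\eta)$, so the first case of Lemma 2.3 applies. Since $2\eta'+\varepsilon/6\le\varepsilon/4$, the class $F$ is $(n,\varepsilon/4,O(\Gamma m))$-learnable. If $\eta=0$, the pool is $X$, and the optimal algorithm itself shows learnability with $q=m$.

Lemma 2.4 gives the stated query bounds. The output has error at most $3\eta+3\varepsilon/4\le\eta+\varepsilon$. $\square$

*Proof of Theorem 1.1.* We have $|H'|\le N$. Fix $h^\circ\in H'$ within $\rho$ of $h^*$, so that $\operatorname{err}(h^\circ)\le2\rho$.

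First we count the calls in Stage 1. Inside the loop, $Bd^2<u^{1/3}$, so $u$ decreases when $B$ is large enough. If $\log u\ge Bd^2$, the next value of $u$ is at most $\log^3u$. Otherwise it is at most $(Bd^2)^3$, and the loop ends. Thus there are $O(\log^*N)$ calls, and $B\le u\le B\log N$ throughout. After fixing $B$, we can choose $c$ so that every noise level used below lies in the window (1).

We next show that each call establishes $\|g-h^\circ\|\le u\rho$ for the new value of $u$, which we write $u'$. The pool density is $n=1/(200\rho)$. Put
$$\eta'=\frac{u'\rho}{3(2+\alpha)},\qquad\text{so that}\qquad n\eta'=\frac{u'}{600(2+\alpha)}.$$
It suffices to verify one case of Lemma 2.3 with $\varepsilon'=\alpha\eta'$. The class is then $(n,u'\rho/3,O(\Gamma m))$-learnable, and Lemma 2.4 applies.

In the first call, $u'\ge B\log|H'|$, so the first case holds.

In a later call, $F$ contains $h^\circ$ and lies in a ball of radius $R=u\rho$, where $u$ is the old value. Apply part 1 of Lemma 2.5 repeatedly, until the radius is at most $\rho/2$. Each final ball contains at most one member of $H'$. Hence
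$$\log|F|\le C_0\,d\log u\,\log(2m),$$
where $C_0\ge1$ depends only on $\alpha$. There are two possibilities.

- **$m<(9C_0du^2)^2$.** Then $\log|F|=O(d^2\log^2u)$. Since $u'=Bd^2\log^2u$, the first case holds for large $B$.
- **$m\ge(9C_0du^2)^2$.** Take $\theta=m^{-1/4}$. Then $p\le9C_0d\log u$ and $nR\le u$, so $pnR\le\sqrt m=\theta^2m$. For large $B$ we also have $n\eta'\ge2000\,dp$, so the second case holds.

With probability $1-\delta/2$, all calls in Stage 1 therefore succeed. Together they use
$$O\!\left(\Gamma^2m\,\log^*N\,\log\frac{\log^*N}{\delta}\right)$$
queries.

Stage 2 begins with $\|g-h^*\|\le(u+1)\rho$ and $u\le(Bd^2)^3$. It makes $O(\log2d)$ calls. Each has $R\ge\rho=64\kappa\eta$, so part 2 of Lemma 2.5 applies. Their total cost is $O\big(m\log(2d)\,(d+\log(1/\delta))\big)$, which is dominated by the bound for Stage 1.

With probability $1-\delta$, both stages succeed and the output is within $\rho$ of $h^*$. Its error is at most $\eta+64\kappa\eta\le\eta+c\eta$. Every call takes polynomial time, and hence so does the algorithm. $\square$
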